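# Moreau–Yosida Regularization of Arbitrary Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract** We define, by an explicit formula, a Moreau–Yosida regularization for every maximal monotone operator on every real Banach space. It is maximal monotone, is defined everywhere and satisfies an optimal linear growth estimate. For operators of type (D) it is the regularization of Marques Alves and Svaiter. It is point-to-point if the norm is uniformly Gâteaux differentiable, and it preserves the set of zeros whenever that set is nonempty. Its graph converges to that of the operator along bounded nets in the strong × weak-∗ topology. We also prove a converse to the theorem of Marques Alves and Svaiter: if their formula yields a maximal monotone operator of type (D) for arbitrarily small parameters, then the original maximal monotone operator is of type (D).

**Keywords** Maximal monotone operator · Moreau–Yosida regularization · Skew saddle function · Type (D) · Non-reflexive Banach space

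**Mathematics Subject Classifications (2020)** 47H05 · 49J52 · 46B10

## 1 Introduction

Throughout, $X$ is a nonzero real Banach space, regarded as a subspace of its bidual $X^{**}$. We write $\|\cdot\|$ for all norms and $\langle\cdot,\cdot\rangle$ for the pairing of $X$ or $X^{**}$ with the dual $X^*$. An operator $T:X\rightrightarrows X^*$ is identified with its graph, and $\mathrm{Dom}(T)$ is the set of points where it has nonempty values. It is *monotone* when $\langle x-y,x^*-y^*\rangle\ge0$ for any two of its points $(x,x^*)$, $(y,y^*)$, and *maximal monotone* when, in addition, it has no proper monotone extension. The duality mappings $J:X\rightrightarrows X^*$ and $J_{X^*}:X^*\rightrightarrows X^{**}$ are the subdifferentials of $\frac12\|\cdot\|^2$.

For $T$ maximal monotone and $\lambda>0$, the classical *Moreau–Yosida regularization* is

$$(T^{-1}+\lambda J^{-1})^{-1}=\{(a+\lambda u,a^*)\mid (a,a^*)\in T,\ u\in X,\ a^*\in J(u)\}.\tag{1}$$

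In a Hilbert space this is an everywhere defined Lipschitz map. Brezis, Crandall and Pazy [3] developed its theory in reflexive spaces with $X$ and $X^*$ strictly convex. In a non-reflexive space the set in Eq. 1 may be empty.

Marques Alves and Svaiter [13] overcame this difficulty by means of Gossez's monotone closure [10],

$$\widetilde T=\{(x^{**},x^*)\in X^{**}\times X^*\mid\langle x^{**}-a,x^*-a^*\rangle\ge0\quad\forall(a,a^*)\in T\}.$$

Their regularization, which we denote by $G_\lambda T$, is

$$G_\lambda T=\{(x,x^*)\in X\times X^*\mid (x-\lambda u^{**},x^*)\in\widetilde T\ \text{ for some }u^{**}\in J_{X^*}(x^*)\}.\tag{2}$$

They assume that $T$ is of *type (D)*, that is, each point of $\widetilde T$ is the weak-∗ × strong limit of a bounded net in $T$. Their main theorem [13, Theorem 4.6] says that $G_\lambda T$ is then maximal monotone of type (D), has domain $X$ and is bounded on bounded sets.

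The later developments known to us retain this hypothesis. They include the parallel sum theorems of Boţ and László [2] and Simons [16], the variational sum of Bueno, García and Marques Alves [4], and the representation formulas of Tran, Nguyen and Hien [17]. For arbitrary maximal monotone operators, Fitzpatrick and Phelps [9] constructed bounded, everywhere defined, maximal monotone approximants. Their scheme is modelled on inf-convolution with $n\|\cdot\|$, and it does not reduce to Eq. 1 in Hilbert spaces.

The purpose of this paper is to remove the type (D) hypothesis. Equation 2 cannot be kept, because $G_\lambda T$ may fail to be monotone for every $\lambda$ (Proposition 5.4). We give another formula, which uses the given norm and involves no choice of a maximal extension. It defines an operator $T_\lambda$ that contains the set in Eq. 1 and equals $G_\lambda T$ when $T$ is of type (D). For every maximal monotone $T$, the operator $T_\lambda$ is maximal monotone, has domain $X$ and satisfies a growth estimate which sharpens that of [13] and is optimal (Theorem 4.4). As $\lambda\to0$ it recovers $T$ in the strong × weak-∗ sense (Theorem 4.6).

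One conclusion of [13], that the regularization is of type (D), does not extend to all operators. We prove that $G_\lambda T$ is maximal monotone of type (D) for arbitrarily small $\lambda$ exactly when $T$ is of type (D). The same holds for $T_\lambda$ if $\mathrm{Dom}(T)$ has an interior point (Theorem 5.3).

The construction starts from the convex minimization problem used in [13, Lemma 4.5]. For operators of type (D) its value is zero, and a solution of the dual problem gives a point of $G_\lambda T$. In general the value may be positive, and the primal and dual problems suggest different points of $X^*$. We take their midpoint.

## 2 Notation and Known Results

We give $X\times X^*$ the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$ and put

$$\pi(x,x^*)=\langle x,x^*\rangle,\qquad r=\pi+\tfrac12\|\cdot\|^2\ge0.$$

The Fenchel conjugate $h^*$ of a function $h$ on $X\times X^*$ is defined on $X^*\times X^{**}$.

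For $T$ maximal monotone, $\mathcal F_T$ is the set of lower semicontinuous convex functions $h\ge\pi$ that equal $\pi$ on $T$. Each of them satisfies $T=\{h=\pi\}$. Let $\sigma_T$ be the lower semicontinuous convex hull of the function equal to $\pi$ on $T$ and to $\infty$ elsewhere. Then

$$\sigma_T^*(x^*,x^{**})=\sup_{(a,a^*)\in T}\ \langle a,x^*\rangle+\langle x^{**},a^*\rangle-\langle a,a^*\rangle,\tag{3}$$

and $\varphi_T(x,x^*)=\sigma_T^*(x^*,x)$ is the Fitzpatrick function. The functions $\varphi_T$ and $\sigma_T$ are the least and the greatest members of $\mathcal F_T$ [6, 8]. The inequality $\varphi_T\le\sigma_T$ says that $g=\sigma_T$ satisfies

$$g(x,x^*)+g(y,y^*)\ge\langle x,y^*\rangle+\langle y,x^*\rangle\qquad\forall\,(x,x^*),(y,y^*)\in X\times X^*.\tag{4}$$

**Theorem 2.1** ([12], [13, Theorem 3.3], [16, Theorem 6.12]) *For a maximal monotone $T:X\rightrightarrows X^*$ the following are equivalent:*

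1. *$T$ is of type (D);*
2. *every $h\in\mathcal F_T$ satisfies $h^*(x^*,x^{**})\ge\langle x^{**},x^*\rangle$ on $X^*\times X^{**}$;*
3. *some $h\in\mathcal F_T$ satisfies this inequality;*
4. *$\inf_{b\in T}r(b-w)=0$ for every $w\in X\times X^*$.*

As in [13], for $h\in\mathcal F_T$ and $\lambda>0$ we consider the convex function

$$h_\lambda(x,x^*)=\inf_{z\in X}\Big\{h(z,x^*)+\frac1{2\lambda}\|x-z\|^2\Big\}+\frac\lambda2\|x^*\|^2.\tag{5}$$

**Theorem 2.2** ([13, Theorem 4.3]) *Let $T$ be maximal monotone of type (D), $h\in\mathcal F_T$ and $\lambda>0$. Then $G_\lambda T$ is maximal monotone of type (D), and $(x,x^*)\mapsto h_\lambda^*(x^*,x)$ belongs to $\mathcal F_{G_\lambda T}$.*

For $u,v$ in a normed space let

$$\Delta(u,v)=2\|u\|^2+2\|v\|^2-\|u+v\|^2\ \ge\ (\|u\|-\|v\|)^2.$$

**Theorem 2.3** (Šmulyan; see [7, Section II.6]) *The norm of $X$ is uniformly Gâteaux differentiable if and only if $u_n^*-v_n^*\to0$ weak-∗ for all bounded sequences in $X^*$ with $\Delta(u_n^*,v_n^*)\to0$. In this case $X^*$ is strictly convex.*

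## 3 Operators Generated by Skew Saddle Functions

The techniques of this section are known. The description of maximal monotone operators by skew-symmetric saddle functions is due to Krauss [11]; for its relation to convex representations see [1, 8]. The averaging in Eq. 6 is the saddle function counterpart of the averaging used by Penot and Zălinescu [14] to obtain autoconjugate representations. We prove the version we need, which makes no assumption in the bidual.

Let $g:X\times X^*\to\mathbb R\cup\{\infty\}$ be a convex function satisfying Eq. 4. Assume that, for some $a^*\in X^*$, the function $g(\cdot,a^*)$ is bounded above on bounded sets. For $x,y\in X$ define

$$U(x,y)=\inf_{y^*\in X^*}\{g(y,y^*)-\langle x,y^*\rangle\},\qquad L(x,y)=\frac{U(x,y)-U(y,x)}2,\tag{6}$$

$$M_g(x)=\{x^*\in X^*\mid\langle y-x,x^*\rangle\le L(x,y)\quad\forall y\in X\}.$$

**Theorem 3.1** *Under these assumptions, $U$ and $L$ are finite, concave and continuous in $x$, and convex and continuous in $y$. The operator $M_g$ is maximal monotone and has domain $X$. For all $(x,x^*)\in M_g$ and $(y,y^*)\in X\times X^*$,*

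$$\langle y,x^*\rangle+\langle x,y^*\rangle-\langle x,x^*\rangle\le g(y,y^*).\tag{7}$$

*Moreover, $M_g$ contains every point at which $g\le\pi$.*

*Proof* Equation 4 gives

$$\langle y,a^*\rangle-g(x,a^*)\le U(x,y)\le g(y,a^*)-\langle x,a^*\rangle,\qquad U(x,y)+U(y,x)\ge0.$$

Thus $U$ is bounded on bounded sets and $L\le U$. The function $U$ is concave in $x$, as an infimum of affine functions, and convex in $y$, as a partial infimum of a convex function. It is therefore continuous in each variable, and $L$ inherits these properties.

Since $L(x,x)=0$, the set $M_g(x)$ is the subdifferential of $L(x,\cdot)$ at $x$, so it is nonempty. Monotonicity follows from $L(x,y)+L(y,x)=0$.

Suppose that $(x,x^*)$ is monotonically related to all points of $M_g$. For $y\in X$ and $0<t<1$, put $x_t=x+t(y-x)$ and take $x_t^*\in M_g(x_t)$. Then $\langle y-x,x_t^*-x^*\rangle\ge0$, so

$$L(x_t,y)\ge(1-t)\langle y-x,x_t^*\rangle\ge(1-t)\langle y-x,x^*\rangle.$$

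Letting $t\to0$ shows that $x^*\in M_g(x)$. Hence $M_g$ is maximal.

For $(x,x^*)\in M_g$ we have $\langle y-x,x^*\rangle\le U(x,y)\le g(y,y^*)-\langle x,y^*\rangle$, which is Eq. 7. It can be rewritten as

$$\langle x-y,x^*-y^*\rangle\ge\langle y,y^*\rangle-g(y,y^*).\tag{8}$$

The last assertion follows from Eq. 8 and maximality. □

**Lemma 3.2** *Let $C\subset X$ be nonempty, convex and compact, and let $w^*\in X^*$. There is $(x,x^*)\in M_g$ with $x\in C$ and $\langle y-x,x^*-w^*\rangle\ge0$ for all $y\in C$.*

*Proof* The function $K(x,y)=L(x,y)-\langle y-x,w^*\rangle$ vanishes on the diagonal. By the minimax theorem,

$$\max_{x\in C}\min_{y\in C}K(x,y)=\min_{y\in C}\max_{x\in C}K(x,y)\ge0.$$

So some $x\in C$ minimizes the continuous convex function $K(x,\cdot)$ over $C$. The optimality condition for this minimum is the assertion. □

## 4 Moreau–Yosida Regularization Without Type (D)

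From now on $T:X\rightrightarrows X^*$ is an arbitrary maximal monotone operator, $h=\sigma_T$ and $\lambda>0$.

The function $g=h_\lambda$ meets the requirements of Section 3. Indeed, Eq. 4 for $h$ and Young's inequality give

$$\begin{aligned}
&h(z,x^*)+\frac{\|x-z\|^2}{2\lambda}+\frac\lambda2\|x^*\|^2+h(w,y^*)+\frac{\|y-w\|^2}{2\lambda}+\frac\lambda2\|y^*\|^2\\
&\qquad\ge\langle z,y^*\rangle+\langle w,x^*\rangle+\langle x-z,y^*\rangle+\langle y-w,x^*\rangle=\langle x,y^*\rangle+\langle y,x^*\rangle.
\end{aligned}$$

Taking $(w,y^*)\in T$ shows that $h_\lambda>-\infty$, and taking infima over $z$ and $w$ gives Eq. 4 for $h_\lambda$. The boundedness assumption holds because

$$h_\lambda(x,a^*)\le\langle a,a^*\rangle+\frac1{2\lambda}\|x-a\|^2+\frac\lambda2\|a^*\|^2\qquad\forall(a,a^*)\in T.\tag{9}$$

**Definition 4.1** The *Moreau–Yosida regularization* of $T$ with parameter $\lambda$ is $T_\lambda=M_{h_\lambda}$. Explicitly, let

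$$\Phi_{x,y}(z,z^*)=\sigma_T(z,z^*)-\langle x,z^*\rangle+\frac1{2\lambda}\|y-z\|^2+\frac\lambda2\|z^*\|^2,\qquad U(x,y)=\inf_{X\times X^*}\Phi_{x,y}.$$

Then $x^*\in T_\lambda(x)$ means that $2\langle y-x,x^*\rangle\le U(x,y)-U(y,x)$ for all $y\in X$.

By the sum rule for continuous convex functions,

$$T_\lambda(x)=\tfrac12\big(P(x)+Q(x)\big),\qquad P(x)=\partial\big[U(x,\cdot)\big](x),\quad Q(x)=\partial\big[-U(\cdot,x)\big](x).\tag{10}$$

The following estimate takes the place of the resolvent equation.

**Lemma 4.2** *For each $x\in X$ there is $s\ge0$ such that every $x^*\in T_\lambda(x)$ satisfies $\|x^*\|\le s$ and*

$$\langle x-a,x^*-a^*\rangle\ \ge\ \lambda s\,(s-\|a^*\|)\ \ge\ -\frac\lambda4\|a^*\|^2\qquad\forall(a,a^*)\in T.\tag{11}$$

*Proof* We first study the minimizing sequences of $\Phi_{x,x}$. Evaluating this function at the midpoint of two points and using the convexity of $h$, we obtain

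$$\frac{\Delta(x-z,x-w)}{8\lambda}+\frac{\lambda\,\Delta(z^*,w^*)}8\le\frac{\Phi_{x,x}(z,z^*)+\Phi_{x,x}(w,w^*)}2-U(x,x).\tag{12}$$

Hence, along any minimizing sequence $(z_n,z_n^*)$, the numbers $\|x-z_n\|$ and $\|z_n^*\|$ form Cauchy sequences, and their limits do not depend on the minimizing sequence. Call these limits $\lambda\rho$ and $\tau$. Then

$$m_n:=h(z_n,z_n^*)-\langle x,z_n^*\rangle\ \longrightarrow\ m:=U(x,x)-\frac\lambda2(\rho^2+\tau^2).$$

Fix $(a,a^*)\in T$ and put $\alpha=\|a^*\|$.

Let $p^*\in P(x)$. For all $y,z\in X$ and $z^*\in X^*$,

$$U(x,x)+\langle y-x,p^*\rangle\le\Phi_{x,y}(z,z^*).\tag{13}$$

Take $(z,z^*)=(z_n,z_n^*)$ and optimize over $y$. This gives

$$U(x,x)+\langle z_n-x,p^*\rangle+\frac\lambda2\|p^*\|^2\le m_n+\frac\lambda2\|z_n^*\|^2.$$

In the limit we get $\frac\lambda2(\rho-\|p^*\|)^2\le0$, so $\|p^*\|=\rho$.

Next, for $0<t<1$, use Eq. 13 with

$$y=(1-t)x+ta,\qquad (z,z^*)=(1-t)(z_n,z_n^*)+t(a,a^*).$$

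Here $y-z=(1-t)(x-z_n)$. By the convexity of $h$, letting $n\to\infty$ yields

$$U(x,x)+t\langle a-x,p^*\rangle\le(1-t)m+t\langle a-x,a^*\rangle+\frac\lambda2\Big[(1-t)^2\rho^2+\big((1-t)\tau+t\alpha\big)^2\Big].$$

The two sides agree at $t=0$. Comparing their derivatives there, we find

$$\langle x-a,p^*-a^*\rangle\ge m+\lambda(\rho^2+\tau^2-\alpha\tau).\tag{14}$$

Now let $q^*\in Q(x)$ and $v\in X$. Choose $(z_n,z_n^*)$ with

$$\Phi_{x+v/n,\,x}(z_n,z_n^*)\le U(x+v/n,x)+n^{-2}.$$

Since $U(x+v/n,x)\le U(x,x)-\langle v,q^*\rangle/n$, we have

$$0\le\Phi_{x,x}(z_n,z_n^*)-U(x,x)\le\frac1n\Big(\langle v,z_n^*-q^*\rangle+\frac1n\Big).$$

The function $h$ has a continuous affine minorant, so $\Phi_{x,x}$ grows at least quadratically. Therefore $(z_n,z_n^*)$ is bounded. It is thus a minimizing sequence for $\Phi_{x,x}$, and it satisfies

$$\langle v,q^*\rangle\le\langle v,z_n^*\rangle+1/n.\tag{15}$$

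In particular $\langle v,q^*\rangle\le\tau\|v\|$. As $v$ is arbitrary, $\|q^*\|\le\tau$.

Take $v=a-x$ in this construction. Equation 4, applied to $h$ at $(z_n,z_n^*)$ and $(a,a^*)$, gives

$$\langle a-x,z_n^*\rangle\le m_n+\langle a-x,a^*\rangle+\langle x-z_n,a^*\rangle.$$

Together with Eq. 15 this yields

$$\langle x-a,q^*-a^*\rangle\ge-m-\lambda\alpha\rho.\tag{16}$$

Finally, put $s=(\rho+\tau)/2$ and write $x^*=(p^*+q^*)/2$ as in Eq. 10. Then $\|x^*\|\le s$. When Eqs. 14 and 16 are added, $m$ cancels and we obtain

$$2\langle x-a,x^*-a^*\rangle\ge\lambda\big(\rho^2+\tau^2-\alpha(\rho+\tau)\big)\ge2\lambda s(s-\alpha).$$

The second inequality in Eq. 11 is elementary. □

**Lemma 4.3** *If the norm of $X$ is uniformly Gâteaux differentiable, then $T_\lambda$ is point-to-point.*

*Proof* We use the notation of the preceding proof. The convex set $P(x)$ lies in the sphere of radius $\rho$ of the strictly convex space $X^*$, so it is a singleton.

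Let $q_1^*,q_2^*\in Q(x)$ and $v\in X$. Applying Eq. 15 to $(q_1^*,v)$ and to $(q_2^*,-v)$, we obtain minimizing sequences $(z_n,z_n^*)$ and $(w_n,w_n^*)$ with

$$\langle v,q_1^*-q_2^*\rangle\le\langle v,z_n^*-w_n^*\rangle+2/n.$$

The right-hand side tends to $0$ by Eq. 12 and Theorem 2.3. Hence $q_1^*=q_2^*$, and Eq. 10 finishes the proof. □

We can now prove the main result.

**Theorem 4.4** *Let $X$ be a real Banach space, let $T:X\rightrightarrows X^*$ be maximal monotone, and let $\lambda>0$.*

1. *$T_\lambda$ is maximal monotone and contains $(T^{-1}+\lambda J^{-1})^{-1}$. If $T$ is of type (D), then $T_\lambda=G_\lambda T$, and so $T_\lambda$ is of type (D).*
2. *$\mathrm{Dom}(T_\lambda)=X$.*
3. *$T_\lambda$ is bounded on bounded sets. More precisely, if $(x,x^*)\in T_\lambda$, $(a,a^*)\in T$, $\alpha=\|a^*\|$ and $d=\|x-a\|/\lambda$, then*
$$\|x^*\|\le\frac{\alpha+d+\sqrt{(\alpha+d)^2+4\alpha d}}2\le\alpha+d+\min\{\alpha,d\}.\tag{17}$$
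4. *If $T^{-1}(0)\neq\emptyset$, then $T_\lambda^{-1}(0)=T^{-1}(0)$.*
5. *If the norm of $X$ is uniformly Gâteaux differentiable, then $T_\lambda$ is point-to-point and strong-to-weak-∗ continuous.*

*Proof* Maximal monotonicity and item 2 follow from Theorem 3.1. If $(a,a^*)\in T$ and $a^*\in J(u)$, then Eq. 9 gives $h_\lambda(a+\lambda u,a^*)\le\langle a+\lambda u,a^*\rangle$. So $(a+\lambda u,a^*)\in T_\lambda$, again by Theorem 3.1.

By Eq. 7, every $(x,x^*)\in T_\lambda$ satisfies $h_\lambda^*(x^*,x)\le\langle x,x^*\rangle$. If $T$ is of type (D), Theorem 2.2 then shows that $T_\lambda\subset G_\lambda T$. Both operators are maximal monotone, so they coincide. This proves item 1.

With $s$ as in Lemma 4.2, Eq. 11 gives $s(s-\alpha)\le d(s+\alpha)$. Solving this quadratic inequality and using $\|x^*\|\le s$ proves item 3.

The inclusion $T^{-1}(0)\subset T_\lambda^{-1}(0)$ follows from item 1. Conversely, let $0\in T_\lambda(x)$. Using Eq. 11 at a point $(a,0)\in T$, we get $s=0$. Then Eq. 11 says that $(x,0)$ is monotonically related to all of $T$, so $0\in T(x)$. This proves item 4.

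For item 5, apply Lemma 4.3 and let $x_n\to x$. The sequence $T_\lambda(x_n)$ is bounded by item 3. By maximality, each of its weak-∗ cluster points equals $T_\lambda(x)$. □

*Remark 4.5* The proof of [13, Theorem 4.6] gives the bound $\alpha+2d$ for operators of type (D). The first bound in Eq. 17 is attained for all $\alpha,d\ge0$ and $\lambda>0$. To see this, call it $s$, and let $X=\mathbb R^2$ with the $\ell^1$ norm. Put

$$a=0,\qquad a^*=(\alpha,-\alpha),\qquad z=\lambda(-s,d),\qquad x^*=(s,s).$$

Then $\langle z-a,x^*-a^*\rangle=0$, so some maximal monotone $T$ contains both $(a,a^*)$ and $(z,x^*)$. Since $x^*\in J(s,0)$, we have $x^*\in T_\lambda(x)$ for $x=(0,\lambda d)$, and $\|x^*\|=s$.

We turn to the behaviour as $\lambda\to0$. Write $|T(x)|=\inf\{\|x^*\|\mid x^*\in T(x)\}$, with $\inf\emptyset=\infty$.

**Theorem 4.6** *Let $T:X\rightrightarrows X^*$ be maximal monotone.*

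1. *If $\lambda_i\to0$ and a bounded net $(x_i,x_i^*)\in T_{\lambda_i}$ converges to $(x,x^*)$ in the strong × weak-∗ topology, then $(x,x^*)\in T$.*
2. *Every $(a,a^*)\in T$ is such a limit. More precisely, for all $\lambda,\varepsilon>0$ and every finite-dimensional subspace $F\subset X$, there is $(x,x^*)\in T_\lambda$ with*
$$\|x-a\|\le\lambda(\|a^*\|+\varepsilon),\qquad\|x^*\|\le\|a^*\|+\varepsilon,\qquad\|(x^*-a^*)|_F\|\le\varepsilon.$$
3. *Let $x\in X$ and $x_\lambda^*\in T_\lambda(x)$ for $\lambda>0$. Then $\|x_\lambda^*\|\le|T(x)|$, and $\|x_\lambda^*\|\to|T(x)|$ as $\lambda\to0$. If $x\in\mathrm{Dom}(T)$, every weak-∗ cluster point of $x_\lambda^*$ as $\lambda\to0$ is an element of least norm of $T(x)$.*

*Proof* For item 1, pass to the limit in Eq. 11 and use the maximality of $T$.

For item 2, put $\alpha=\|a^*\|$. After enlarging $F$, we may choose $u\in F$ with $\|u\|\le\alpha$ and $\langle u,a^*\rangle\ge\alpha^2-\varepsilon^2$. Let $x_0=a+\lambda u$. By Eq. 9,

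$$h_\lambda(x_0,a^*)\le\langle x_0,a^*\rangle+\lambda\varepsilon^2.$$

Apply Lemma 3.2 with $w^*=a^*$ and $C=x_0+\lambda\varepsilon B_F$, where $B_F$ is the closed unit ball of $F$. In view of Eq. 8, the resulting point $(x,x^*)\in T_\lambda$ satisfies

$$-\lambda\varepsilon^2\le\langle x-x_0,x^*-a^*\rangle\le-\lambda\varepsilon\|(x^*-a^*)|_F\|.$$

This gives the third estimate, and the first follows from $x\in C$. As $x-a\in F$, these two estimates and Eq. 11 give $s(s-\alpha)\le(\alpha+\varepsilon)\varepsilon$. Therefore $\|x^*\|\le s\le\alpha+\varepsilon$.

For item 3, Eq. 17 with $a=x$ gives $\|x_\lambda^*\|\le|T(x)|$. If $\ell=\liminf_{\lambda\to0}\|x_\lambda^*\|$ is finite, then weak-∗ compactness and item 1 provide an element of $T(x)$ of norm at most $\ell$. So $\ell\ge|T(x)|$ in all cases. The assertion about cluster points follows from item 1 and the weak-∗ lower semicontinuity of the norm. □

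**Corollary 4.7** *Let $X$ be separable and let $T:X\rightrightarrows X^*$ be maximal monotone. There are point-to-point maximal monotone maps $S_n:X\to X^*$, strong-to-weak-∗ continuous and of at most linear growth, such that:*

1. *$T$ is the set of strong × weak-∗ limits of sequences $(x_n,S_n(x_n))$;*
2. *$S_n(x)$ converges weak-∗ to an element of $T(x)$ if $x\in\mathrm{Dom}(T)$, and $\|S_n(x)\|\to\infty$ otherwise;*
3. *if $T$ has a zero, then each $S_n$ has the same zeros as $T$.*

*If $X^*$ is separable, the $S_n$ can be chosen so that items 1 and 2 also hold with strong convergence in $X^*$.*

*Proof* Let $(v_k)$ be dense in the unit ball of $X$, and add $\sum_k2^{-k}\langle v_k,\cdot\rangle^2$ to the square of the norm of $X^*$. This defines an equivalent dual norm. By Theorem 2.3, the corresponding norm on $X$ is uniformly Gâteaux differentiable. Let $S_n=T_{1/n}$ for that norm. Items 1–3 follow from Theorems 4.4 and 4.6, with $F=\mathrm{span}\{v_1,\dots,v_n\}$ and $\varepsilon=1/n$. Here the element of least norm of $T(x)$ is unique, by strict convexity.

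If $X^*$ is separable, start from an equivalent norm whose dual is locally uniformly convex [7, Section II.2]. For this dual norm, if $x_n^*\to x^*$ weak-∗ and $\limsup\|x_n^*\|\le\|x^*\|$, then $x_n^*\to x^*$ strongly. The added term is weak-∗ continuous on bounded sets, so the new norm has the same property. The norm estimates in Theorem 4.6 now give strong convergence. □

## 5 Regularization and Type (D)

Let $S$ be maximal monotone, $(x,x^*)\in G_\lambda S$ and $(y,y^*)\in S$. With $u^{**}$ as in Eq. 2, we have $\langle x-y,x^*-y^*\rangle\ge\lambda\langle u^{**},x^*-y^*\rangle$. Consequently

$$\langle x-y,x^*-y^*\rangle\ge-\lambda\|x^*\|\,\|x^*-y^*\|,\qquad\langle x-y,x^*-y^*\rangle\ge-\frac\lambda4\|y^*\|^2.\tag{18}$$

**Lemma 5.1** *Let $\lambda,\mu>0$. If $G_\mu T$ is maximal monotone of type (D) and $G_{\lambda+\mu}T$ is monotone, then $G_\lambda(G_\mu T)=G_{\lambda+\mu}T$.*

*Proof* Let $(x,x^*)\in G_\lambda(G_\mu T)$, with $u^{**}\in J_{X^*}(x^*)$ as in Eq. 2. There is a bounded net $(y_i,y_i^*)$ in $G_\mu T$ converging weak-∗ × strongly to $(x-\lambda u^{**},x^*)$. Choose $v_i^{**}\in J_{X^*}(y_i^*)$ with $(y_i-\mu v_i^{**},y_i^*)\in\widetilde T$. Passing to a subnet, we may assume that $v_i^{**}\to v^{**}$ weak-∗. The nets are bounded and $y_i^*\to x^*$ strongly, so

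$$v^{**}\in J_{X^*}(x^*),\qquad(x-\lambda u^{**}-\mu v^{**},x^*)\in\widetilde T.$$

Since $J_{X^*}(x^*)$ is convex, $(x,x^*)\in G_{\lambda+\mu}T$. Equality follows because $G_\lambda(G_\mu T)$ is maximal monotone by Theorem 2.2. □

The next proof uses a successive approximation argument of the kind found in [16, Theorem 4.4].

**Lemma 5.2** *Let $\lambda_n$ decrease strictly to $0$ and put $\delta_n=\lambda_n-\lambda_{n+1}$. Suppose that the operators $S_n$ are maximal monotone of type (D), that $S_n=G_{\delta_n}S_{n+1}$, and that*

$$\langle x-a,x^*-a^*\rangle\ge-\frac{\lambda_n}4\|a^*\|^2\qquad\forall(x,x^*)\in S_n,\ (a,a^*)\in T.\tag{19}$$

*Then $T$ is of type (D).*

*Proof* Let $b\in S_n$ and $\varepsilon>0$. By Theorem 2.1 there is $b'\in S_{n+1}$ with $r(b'-b)\le\varepsilon$. The first inequality in Eq. 18 gives

$$\tfrac12\|b'-b\|^2\le\varepsilon+\delta_n\|b\|\,\|b'-b\|.$$

For $\varepsilon$ small enough, this implies $\|b'-b\|\le2\delta_n(1+\|b\|)$.

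Starting from $b_n=b$ and repeating this step, we obtain $b_k\in S_k$ for $k\ge n$ such that

$$1+\|b_k\|\le e^{2\lambda_n}(1+\|b\|),\qquad\sum_{k\ge n}\|b_{k+1}-b_k\|\le2\lambda_ne^{2\lambda_n}(1+\|b\|).$$

This sequence converges strongly. Its limit belongs to $T$, by Eq. 19 and maximality. Hence

$$\mathrm{dist}(b,T)\le2\lambda_ne^{2\lambda_n}(1+\|b\|)\qquad\forall b\in S_n.\tag{20}$$

Given $w\in X\times X^*$, choose $c_n\in S_n$ with $r(c_n-w)\le1/n$, and fix $c\in T$. By Eq. 19, the numbers $\pi(c_n-c)$ are bounded below. The function $\pi(\cdot-w)-\pi(\cdot-c)$ is continuous and affine. So $\|c_n-w\|^2\le K(1+\|c_n\|)$ for some constant $K$, and $(c_n)$ is bounded.

By Eq. 20, $\mathrm{dist}(c_n,T)\to0$. Since $r$ is Lipschitz on bounded sets, $\inf_{b\in T}r(b-w)=0$. Theorem 2.1 now applies. □

**Theorem 5.3** *For a maximal monotone $T:X\rightrightarrows X^*$ the following are equivalent:*

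1. *$T$ is of type (D);*
2. *$G_{\lambda_n}T$ is maximal monotone of type (D) for some sequence $\lambda_n\downarrow0$;*
3. *$T_\lambda$ is of type (D) and $(T_\mu)_\lambda=T_{\lambda+\mu}$ for all $\lambda,\mu>0$.*

*If $\mathrm{Dom}(T)$ has nonempty interior, they are also equivalent to:*

4. *$T_{\lambda_n}$ is of type (D) for some sequence $\lambda_n\downarrow0$.*

*Proof* Item 1 implies the others, by Theorem 2.2, Theorem 4.4 and Lemma 5.1.

Assume item 2, with $\lambda_n$ strictly decreasing. By Lemma 5.1 and Eq. 18, the operators $S_n=G_{\lambda_n}T$ satisfy the hypotheses of Lemma 5.2. So item 1 holds.

Assume item 3, and let $\lambda_n=1/n$ and $S_n=T_{\lambda_n}$. Then $S_n=(S_{n+1})_{\delta_n}=G_{\delta_n}S_{n+1}$ by Theorem 4.4, and Eq. 19 follows from Eq. 11. Lemma 5.2 again gives item 1.

Finally, assume item 4 and let $a_0$ be an interior point of $\mathrm{Dom}(T)$. We shall verify item 3 of Theorem 2.1 for $\varphi_T$. Give $X^{**}\times X^*$ the product of the weak-∗ topologies. Let

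$$f(y,y^*)=h(y,y^*)+\tfrac12\|y\|^2.$$

Extend $h$ and $f$ by $\infty$ outside $X\times X^*$, and denote their lower semicontinuous hulls by $\bar h$ and $\bar f$. By Eq. 4, both functions have affine minorants that are continuous for this topology. The hulls are therefore the biconjugates for the pairing with $X^*\times X$. By Fenchel duality,

$$f^*(x^*,x)=\min_{u^*\in X^*}\Big\{\varphi_T(x,x^*-u^*)+\tfrac12\|u^*\|^2\Big\}.$$

Consequently

$$\bar h(z^{**},z^*)=\varphi_T^*(z^*,z^{**}),\qquad\bar f(z^{**},z^*)=\bar h(z^{**},z^*)+\tfrac12\|z^{**}\|^2.$$

Fix $(z^{**},z^*)$ at which $\bar h$ is finite. Choose a net $(y_i,y_i^*)$ in $X\times X^*$ converging to it, with $f(y_i,y_i^*)\to\bar f(z^{**},z^*)$. Since $\liminf h(y_i,y_i^*)\ge\bar h(z^{**},z^*)$ and $\liminf\|y_i\|\ge\|z^{**}\|$, it follows that

$$h(y_i,y_i^*)\to\varphi_T^*(z^*,z^{**}),\qquad\|y_i\|\to\|z^{**}\|.$$

A monotone operator is locally bounded at interior points of its domain [15, Theorem 2.28]. So there are $\delta,K>0$ such that $T(a)$ is nonempty and bounded by $K$ whenever $\|a-a_0\|\le\delta$. Applying Eq. 4 at these points of $T$ and taking the supremum, we get

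$$h(y_i,y_i^*)\ge\langle a_0,y_i^*\rangle+\delta\|y_i^*\|-K(\|y_i\|+\|a_0\|+\delta).$$

Hence $\|y_i^*\|\le N$ eventually, for some constant $N$.

For $(x,x^*)\in T_{\lambda_n}$, Eqs. 7 and 5 now give, eventually in $i$,

$$\langle y_i,x^*\rangle+\langle x,y_i^*\rangle-\langle x,x^*\rangle\le h(y_i,y_i^*)+\lambda_nN^2/2.$$

Pass to the limit in $i$ and take the supremum over $T_{\lambda_n}$. By Eq. 3 and Theorem 2.1, applied to $T_{\lambda_n}$,

$$\langle z^{**},z^*\rangle\le\sigma_{T_{\lambda_n}}^*(z^*,z^{**})\le\varphi_T^*(z^*,z^{**})+\lambda_nN^2/2.$$

Letting $n\to\infty$ completes the proof. □

We do not know whether a single parameter suffices in item 2, or whether the interior point is needed for item 4.

Our last result shows that Eq. 2 has to be modified outside type (D), and that $T_\lambda$ may be of type (D) even when $T$ is not. Let $X=c_0$, let $e_n$ be the unit vectors, and let $e=(1,1,\dots)\in\ell^\infty$. Define $B:\ell^1\to c_0$ by

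$$(By)_n=-y_n-2\sum_{k>n}y_k.$$

Then $\|B\|\le2$ and $\langle By,y\rangle=-\langle e,y\rangle^2$. Bueno and Svaiter [5] proved that

$$T=\{(By,y)\mid y\in\ell^1,\ \langle e,y\rangle=0\}\tag{21}$$

is maximal monotone and not of type (D).

**Proposition 5.4** *For the operator in Eq. 21, $G_\lambda T$ is not monotone for any $\lambda>0$, whereas $T_\lambda$ is of type (D) for all $\lambda\ge10$.*

*Proof* For $y\in\ell^1$, $t\in\mathbb R$ and $(Bw,w)\in T$,

$$\langle By+te-Bw,y-w\rangle=\langle e,y\rangle\big(t-\langle e,y\rangle\big).$$

Take $0<\varepsilon<\min\{1,\lambda\}$, $y=\frac12(e_1-e_2)$ and $y'=y+\frac\varepsilon2(e_1+e_2)$. By the identity above, $(By+\lambda e,y)$ and $(By'+\varepsilon e,y')$ belong to $\widetilde T$. Moreover,

$$u=(1,-1,-1,-1,\dots)\in J_{X^*}(y),\qquad u'=(1,-1,-\varepsilon/\lambda,-\varepsilon/\lambda,\dots)\in J_{X^*}(y').$$

The points $x=By+\lambda e+\lambda u$ and $x'=By'+\varepsilon e+\lambda u'$ lie in $c_0$. So $(x,y)$ and $(x',y')$ belong to $G_\lambda T$. But

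$$\langle x'-x,y'-y\rangle=-\varepsilon^2+(\varepsilon-\lambda)\varepsilon=-\lambda\varepsilon<0.$$

Now let $\lambda\ge10$. Since $T$ is a closed subspace on which $\pi$ vanishes, $h$ is its indicator function. Thus

$$U(x,x')=\inf_{\langle e,y\rangle=0}\Big\{-\langle x,y\rangle+\frac1{2\lambda}\|x'-By\|^2+\frac\lambda2\|y\|^2\Big\}.$$

Let $F_N=\mathrm{span}\{e_1,\dots,e_N\}$, regarded as a subspace of both $c_0$ and $\ell^1$. We claim that $T_\lambda(x)$ meets $F_N$ for every $x\in F_N$. As $0\in T_\lambda(0)$, we may assume that $x\ne0$.

Let $V=\{v\in c_0\mid v_1=\dots=v_N=0\}$, and take $v\in V$ with $\|v\|\le\|x\|$. Comparison with $y=0$ shows that the infimum defining $U(x,x+v)$ may be restricted to $\|y\|\le\|x\|/4$. For such $y$ we have $\|By\|\le\|x\|/2$, and hence

$$\|x-By\|=\max_{n\le N}|(x-By)_n|\le\|x+v-By\|.\tag{22}$$

Therefore $U(x,x+v)\ge U(x,x)$.

For the same $y$, let $y^k$ be obtained by inserting $k$ zeros after the $N$th coordinate. This preserves $\|y\|$, $\langle e,y\rangle$, $\langle x,y\rangle$ and the first $N$ coordinates of $By$. By Eq. 22 it also preserves $\|x-By\|$. Since $\langle v,y^k\rangle\to0$, we obtain $U(x+v,x)\le U(x,x)$.

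It follows that $L(x,x+v)\ge0$ for all small $v\in V$. So $x$ minimizes the continuous convex function $L(x,\cdot)$ on $x+V$, and some element of $T_\lambda(x)$ annihilates $V$. This proves the claim.

The operator $S=T_\lambda\cap(F_N\times F_N)$ on $\mathbb R^N$ is monotone and locally bounded, with closed graph and nonempty convex values. It is therefore maximal monotone [15, Chapter 7]. Let $(z^{**},z^*)\in\ell^\infty\times\ell^1$, and let $z_N,z_N^*\in F_N$ be the truncations of $z^{**},z^*$ to the first $N$ coordinates. By Eq. 3,

$$\sigma_{T_\lambda}^*(z^*,z^{**})\ge\varphi_S(z_N,z_N^*)\ge\langle z_N,z_N^*\rangle.$$

The right-hand side tends to $\langle z^{**},z^*\rangle$ as $N\to\infty$. By Theorem 2.1, $T_\lambda$ is of type (D). □
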